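# Setting aside lonely triplets in probabilistic independency models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for constructing a basis of a semi-graphoid independency model can set aside so-called lonely triplets, which are recognised by pairwise comparison with the other starting triplets. We ask whether these triplets remain lonely when semi-graphoid derivation is replaced by implication for finite-valued random variables. Three of the four known conditions for loneliness remain sound. The remaining one is sound for reasoning with Shannon's inequalities, but not for probability distributions. More generally, we determine all sound tests among those that are conjunctions of emptiness and non-emptiness conditions on the overlaps of two triplets and are preserved under weakening of the second triplet. A key step is to show that a monotone cut of the subset lattice splits probabilistic closures exactly if it is given by a weighted threshold. We further show that probabilistic implication is undecidable for starting sets that vanish under repeated removal of lonely triplets, although Shannon's inequalities derive only trivial consequences from such sets. Finally, we give an ordering condition under which a triplet set, with its trivial consequences, is the exact model of a strictly positive distribution.

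*Keywords:* Conditional independence; Lonely triplets; Probabilistic implication; Structural implication; Secret sharing

## 1. Introduction

The independencies of a probability distribution are usually too many to list, and are therefore described by a small set of statements, called triplets, together with rules for deriving the others. The semi-graphoid axioms [12] are the customary choice of rules. Studený [17] designed an algorithm for computing a concise basis under these axioms, which was improved by Baioletti, Busanello and Vantaggi [1]. Lopatatzidis and van der Gaag [10] then observed that some starting triplets never take part in the computation. They gave four conditions for recognising such *lonely* triplets, which can be removed beforehand and put back at the end.

The semi-graphoid axioms do not capture all of probabilistic implication, however. They are complete for marginal statements [5], for saturated premises [6,7] and for any two premises [16], but no finite system of such rules is complete in general [15]. The implication problem is in fact undecidable [8,9]. A triplet that is idle under the semi-graphoid rules may thus still have probabilistic consequences in combination with the others. Conversely, a test that is sound for probability would simplify instances of an undecidable problem by mere comparison of sets.

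In this paper, we investigate which triplets can be set aside under probabilistic implication for finite-valued variables. We also consider the intermediate notion of structural implication [18], which amounts to reasoning with Shannon's inequalities. Our results are as follows.

- All four conditions from [10] are sound for structural implication, and exactly three are sound for probabilistic implication. We extend this to a complete classification of the hereditary conjunctive tests, a class defined in Section 4.3 which includes the four conditions (Theorem 7).
- Triplets on opposite sides of a weighted threshold cut of the subset lattice never interact, and no other monotone cut has this property (Theorem 4).
- Probabilistic implication is undecidable for sets that are emptied by repeated removal of lonely triplets, even if the unsound condition is used just once (Theorem 9).
- A triplet set that meets a simple ordering condition has only trivial consequences, and these form the model of a strictly positive distribution (Theorem 11). For triplets of bounded width, this gives the exact pairwise distance that excludes all interaction (Corollary 12).

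To our knowledge, loneliness has not been studied before beyond the semi-graphoid axioms. Our constructions build on Shamir's secret sharing scheme [13]. They join models on opposite sides of a cut, and thereby differ from the adhesion of models along a common marginal [2]. Sparse sets of elementary triplets were used by Boege and Kahle [3] to construct doubly exponentially many gaussoids, few of which are realised by Gaussian distributions. Corollary 12 shows that, for discrete distributions, sufficiently sparse sets are always realised.

The paper is organised as follows. Section 2 introduces three closure operators and Section 3 reviews lonely triplets. In Section 4 we establish which tests for loneliness are sound. Section 5 addresses starting sets that can be dismantled entirely, and Section 6 concludes the paper.

## 2. Independency models and their closures

Let $S$ be a finite set of variables. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of disjoint subsets of $S$ with $A,B\neq\varnothing$. We write
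$$T=A\cup B,\qquad X=T\cup C,\qquad D=S\setminus X,$$
and call the variables in $T$, $C$ and $D$ *active*, *conditioned* and *absent*, respectively. The sets of other triplets are marked by primes or subscripts. Within triplets, juxtaposition denotes union.

A triplet $\theta'$ is *g-included* in $\theta$, written $\theta'\sqsubseteq\theta$, if it follows from $\theta$ by symmetry, decomposition and weak union. Equivalently [1], $C\subseteq C'\subseteq X$ and, possibly after interchanging $A'$ and $B'$, we have $A'\subseteq A$ and $B'\subseteq B$. We write ${\downarrow}\theta$ for the set of triplets g-included in $\theta$, and ${\downarrow}J$ for the union of these sets over $\theta\in J$. The elements of ${\downarrow}J$ are the *trivial consequences* of $J$. The fourth semi-graphoid rule, contraction, derives $\langle A,BE\mid C\rangle$ from $\langle A,B\mid CE\rangle$ and $\langle A,E\mid C\rangle$.

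A *distribution* is the law of a vector $\xi=(\xi_v)_{v\in S}$ of finite-valued random variables, with no bound on the numbers of values. It *satisfies* $\theta$ if $\xi_A$ and $\xi_B$ are independent given $\xi_C$, and its *model* is the set of all triplets it satisfies. For a function $h:2^S\to\mathbb R$, we put
$$h(\theta)=h(A\cup C)+h(B\cup C)-h(X)-h(C).$$
The function $h$ is *submodular* if $h(\theta)\ge0$ for all triplets $\theta$. The entropy function of a distribution is submodular and vanishes exactly on the distribution's model.

**Definition 1.** Let $J$ be a set of triplets.

- The *semi-graphoid closure* $\mathrm{sg}(J)$ consists of the triplets derivable from $J$ by the four rules.
- The *structural closure* $\mathrm{st}(J)$ consists of the triplets $\tau$ with $h(\tau)=0$ for every submodular $h$ that vanishes on $J$.
- The *probabilistic closure* $\mathrm{pr}(J)$ consists of the triplets satisfied by every distribution that satisfies $J$.

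It is well known that ${\downarrow}J\subseteq\mathrm{sg}(J)\subseteq\mathrm{st}(J)\subseteq\mathrm{pr}(J)$ [18]. Pairing two independent random vectors coordinate by coordinate intersects their models. Hence $\mathrm{pr}(J)$ is the model of a single distribution [6]. Likewise, by adding functions, $\mathrm{st}(J)$ is the set of triplets on which a single submodular function vanishes.

We will often use two standard distributions. Let $W\subseteq S$ have at least two elements, and let all variables outside $W$ be constant.

- Under $\mathrm{copy}(W)$, all variables in $W$ equal one fair bit. It violates $\theta$ exactly if $W$ meets both $A$ and $B$, and $W\cap C=\varnothing$.
- Under $\mathrm{par}(W)$, the variables in $W$ are uniform bits subject to having an even sum. It violates $\theta$ exactly if $W$ meets both $A$ and $B$, and $W\subseteq X$.

## 3. Lonely triplets

### 3.1. The known conditions

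We express the idea of loneliness in terms that apply to any of the three closures.

**Definition 2.** Let $\mathrm{cl}\in\{\mathrm{sg},\mathrm{st},\mathrm{pr}\}$. A triplet $\theta$ *can be set aside* from $J$ for $\mathrm{cl}$ if
$$\mathrm{cl}(J\cup\{\theta\})=\mathrm{cl}(J)\cup{\downarrow}\theta.$$

Lopatatzidis and van der Gaag [10, Lemmas 8 and 9] showed that $\theta$ can be set aside for $\mathrm{sg}$ if one of the following conditions holds for all $\theta'\in J$:

- **E1:** $C\not\subseteq X'$;
- **E2:** $T\cap T'=\varnothing$;
- **E3:** $T\subseteq C'$ and $T'\subseteq C$;
- **E4:** $T\cap X'=\varnothing$ and $T'\cap X=\varnothing$.

As in their proofs, the same condition is required for all $\theta'$. We will also use the mirror image of the first condition:

- **E1\*:** $C'\not\subseteq X$.

If E2 holds for all $\theta'\in J$, we say that $\theta$ is *passive* for $J$. Each of E3 and E4 implies E2, and so they are redundant for the semi-graphoid closure. For the probabilistic closure they will turn out not to be.

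### 3.2. Two probabilistic rules

We need two implications beyond the semi-graphoid rules, neither of which we claim as new. The first is among the known rules for four variables; see [14,19] for rules of this type. The second rests on the double Markov lemma [4] and is closely related to the inequality of Makarychev et al. [11]. We include the short proofs.

**Lemma 1.** *The following implications hold for all distributions, also if the letters denote disjoint sets of variables.*

- **R1:** $\langle a,b\mid de\rangle$, $\langle d,e\mid\varnothing\rangle$, $\langle d,e\mid a\rangle$ *and* $\langle d,e\mid b\rangle$ *imply* $\langle d,e\mid ab\rangle$.
- **R2:** $\langle a,b\mid\varnothing\rangle$, $\langle c,d\mid e\rangle$, $\langle c,e\mid d\rangle$, $\langle d,e\mid a\rangle$ *and* $\langle d,e\mid b\rangle$ *imply* $\langle c,d\mid\varnothing\rangle$.

**Proof.** For values that individually have positive probability, the premises of R1 give
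$$p(a,b,d,e)=\frac{p(a,d)\,p(a,e)}{p(a)}\cdot\frac{p(b,d)\,p(b,e)}{p(b)}\cdot\frac1{p(d)\,p(e)}.$$
For fixed $a,b$, this is a function of $d$ times a function of $e$.

For R2, let the random variable $Z$ be the conditional law of $c$ given $(d,e)$. By the second and third premises, $Z$ is almost surely a function of $e$ and also a function of $d$. By the fourth premise, $Z$ is then independent of itself given $a$, and hence is a function of $a$. Likewise it is a function of $b$. As $a$ and $b$ are independent, $Z$ is constant. □

## 4. Revisiting loneliness

We begin with two lemmas that are used throughout this section.

**Lemma 2.** *Let $\theta$ be passive for $J$. Then:*

1. *every $\tau\in\mathrm{pr}(J\cup\{\theta\})$ with $T_\tau\cap T\ne\varnothing$ is g-included in $\theta$;*
2. $\mathrm{pr}(J)\cap{\downarrow}\theta=\varnothing$.

*Moreover, all three closures of a single triplet $\theta$ equal ${\downarrow}\theta$.*

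**Proof.** Any distribution with at most one non-constant variable outside $T$ satisfies $J$.

For the first property we may assume, after transposing, that there is an $i\in A\cap A_\tau$. For each $j\in B_\tau$, the distribution $\mathrm{copy}(\{i,j\})$ satisfies $J$ and violates $\tau$. It must therefore violate $\theta$, which gives $j\in B$. So $B_\tau\subseteq B$. Fixing $j\in B_\tau$, we find in the same way that $A_\tau\subseteq A$. For $c\in C$, the distribution $\mathrm{copy}(\{i,j,c\})$ satisfies $J$ and $\theta$, and hence $\tau$; so $c\in C_\tau$. For $d\in D$, the same holds for $\mathrm{par}(\{i,j,d\})$; so $d\notin X_\tau$. Thus $\tau\sqsubseteq\theta$.

Now let $\tau$ be any triplet, with $i\in A_\tau$ and $j\in B_\tau$. The distribution $\mathrm{copy}(\{i,j\})$ violates $\tau$. If $\tau\sqsubseteq\theta$, it satisfies $J$, which proves the second property. If $T_\tau\cap T=\varnothing$, it satisfies $\theta$. Together with the first property for $J=\varnothing$, this gives $\mathrm{pr}(\{\theta\})={\downarrow}\theta$. □

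**Lemma 3.** *If $\theta$ can be set aside from $J$ for $\mathrm{st}$, and $\mathrm{st}(J)\cap{\downarrow}\theta=\varnothing$, then $\theta$ can be set aside for $\mathrm{sg}$.*

**Proof.** It suffices to show that $\mathrm{sg}(J)\cup{\downarrow}\theta$ is closed under contraction. Let $\tau$ be the contraction of two of its elements, which are then both g-included in $\tau$. If $\tau\notin{\downarrow}\theta$, then $\tau\in\mathrm{st}(J)$. Both premises then lie in $\mathrm{st}(J)$, hence outside ${\downarrow}\theta$, and hence in $\mathrm{sg}(J)$. So $\tau\in\mathrm{sg}(J)$. □

### 4.1. Cutting the subset lattice

Condition E1 places $\theta$ among the supersets of $C$ and all other triplets outside this family. We study such separations in general.

**Definition 3.** A *cut* is a family $\mathcal U\subseteq2^S$, closed under supersets, with $\varnothing\notin\mathcal U$ and $S\in\mathcal U$. A triplet is *below* the cut if $X\notin\mathcal U$ and *above* it if $C\in\mathcal U$; otherwise it *crosses* the cut. The cut *splits* a closure $\mathrm{cl}$ if
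$$\mathrm{cl}(J_1\cup J_2)=\mathrm{cl}(J_1)\cup\mathrm{cl}(J_2)$$
for all sets $J_1$ below and $J_2$ above it. It is a *threshold cut* if $\mathcal U=\{Y:\omega(Y)\ge q\}$, where $\omega(Y)=\sum_{v\in Y}\omega(v)$ for non-negative integers $\omega(v)$, and $q$ is a positive integer.

For any cut, the closures of $J_1$ stay below and those of $J_2$ stay above. Indeed, if $X_\tau\in\mathcal U$, then $\mathrm{par}(X_\tau)$ satisfies $J_1$ and violates $\tau$. If $C_\tau\notin\mathcal U$, then $\mathrm{copy}(S\setminus C_\tau)$ satisfies $J_2$ and violates $\tau$. Since the two premises of a contraction cannot lie on opposite sides, every cut splits $\mathrm{sg}$. The other two closures behave differently.

**Theorem 4.** *For a cut $\mathcal U$, the following are equivalent: (a) $\mathcal U$ is a threshold cut; (b) $\mathcal U$ splits $\mathrm{pr}$; (c) $\mathcal U$ splits $\mathrm{st}$.*

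**Proof.** Assume (a). With $m=|S|+2$, replace each $\omega(v)$ by $m\omega(v)+1$ and replace $q$ by $mq-1$. This leaves the cut unchanged, makes all weights positive, and ensures that no set has weight exactly $q$.

Let $r(Y)=\min\{\omega(Y),q\}$. Clearly $r$ vanishes on all triplets below or above the cut. For a crossing triplet,
$$r(\theta)=\min\{\omega(A\cup C),q\}+\min\{\omega(B\cup C),q\}-\omega(C)-q.$$
This equals one of $q-\omega(C)$, $\omega(A)$, $\omega(B)$ and $\omega(X)-q$, and so is positive. Let $J_1$ be below and $J_2$ above the cut.

*(a) implies (c).* Let $h_1,h_2$ be submodular functions vanishing on $J_1,J_2$, respectively. Let $h_0$ agree with $h_1$ outside $\mathcal U$ and with $h_2$ on $\mathcal U$, and put $h=h_0+Lr$. Then $h(\tau)=h_1(\tau)$ for $\tau$ below the cut and $h(\tau)=h_2(\tau)$ for $\tau$ above it. For large $L$, also $h(\tau)>0$ for all crossing $\tau$. So $h$ is submodular and vanishes on $J_1\cup J_2$. As $h_1,h_2$ were arbitrary, every element of $\mathrm{st}(J_1\cup J_2)$ lies in $\mathrm{st}(J_1)$ or in $\mathrm{st}(J_2)$.

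*(a) implies (b).* Let $\ell>\omega(S)$ be a prime, and let $F$ be the field with $\ell^{|S|}$ elements, whose additive group we identify with $\mathbb Z_\ell^S$. Assign to each variable $v$ its own $\omega(v)$ non-zero points of $F$. For a polynomial $\varphi$ over $F$ of degree less than $q$, the *share* $s_v$ is the list of values of $\varphi$ at the points of $v$. We draw the non-constant coefficients of $\varphi$ uniformly and independently of everything else. By interpolation, this scheme [13] has two properties:

- if $Y\notin\mathcal U$, then $s_Y$ is uniform for each value of $\varphi(0)$;
- if $Y\in\mathcal U$, then $s_Y$ determines $\varphi$.

Given $\tau\notin\mathrm{pr}(J_1)\cup\mathrm{pr}(J_2)$, we construct a distribution that satisfies $J_1\cup J_2$ and violates $\tau$.

If $\tau$ crosses the cut, take $\varphi(0)$ uniform. The entropy function of $(s_v)_{v\in S}$ is then $r\log|F|$, as required.

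If $\tau$ is below the cut, let $\xi$ satisfy $J_1$ and violate $\tau$. By choosing $\ell$ large, we may assume that $\xi$ takes values in $\mathbb Z_\ell^S$. Put $\varphi(0)=\xi$ and $\eta_v=(\xi_v,s_v)$. For $Y\notin\mathcal U$, the shares $s_Y$ are uniform and independent of $\xi$. So $\eta$ and $\xi$ satisfy the same triplets below the cut. For $Y\in\mathcal U$, the vector $\eta_Y$ determines all of $\eta$. So $\eta$ satisfies every triplet above the cut.

If $\tau$ is above the cut, let $\xi$ satisfy $J_2$ and violate $\tau$, again with values in $\mathbb Z_\ell^S$. Let $\varphi(0)=(\kappa_v)_{v\in S}$ be uniform and independent of $\xi$, and put $\eta_v=(\xi_v+\kappa_v,s_v)$. For $Y\notin\mathcal U$, the vector $\eta_Y$ is uniform on a product set. So $\eta$ satisfies every triplet below the cut. For $Y\in\mathcal U$, conditioning on $\eta_Y$ amounts to conditioning on $(\varphi,\xi_Y)$. Given $\varphi$, which is independent of $\xi$, each $\eta_v$ is a relabelling of $\xi_v$. So $\eta$ and $\xi$ satisfy the same triplets above the cut.

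*Each of (b) and (c) implies (a).* Let $J_1$ and $J_2$ consist of all triplets below and above the cut, respectively. Both sets are closed, and either assumption gives $\mathrm{st}(J_1\cup J_2)=J_1\cup J_2$. So there is a submodular $h$ that is positive on exactly the crossing triplets. With $[\,\cdot\,]$ denoting the indicator of a condition, define
$$\alpha(v)=h(\{v\})-h(\varnothing)+[\{v\}\in\mathcal U],$$
$$\beta(v)=h(S)-h(S\setminus\{v\})-[S\setminus\{v\}\notin\mathcal U].$$
By submodularity, $\alpha(v)\ge\beta(v)$. Put
$$m_1(Y)=h(\varnothing)+\sum_{v\in Y}\alpha(v),\qquad m_2(Y)=h(S)-\sum_{v\notin Y}\beta(v).$$

For $Y=\{v_1,\dots,v_k\}$, telescoping gives
$$m_1(Y)-h(Y)=\sum_{i=2}^k h(\langle v_i,v_1\cdots v_{i-1}\mid\varnothing\rangle)+\sum_{i=1}^k[\{v_i\}\in\mathcal U].$$
If $Y\notin\mathcal U$, all terms vanish. If $Y\in\mathcal U$, then either $k=1$ and the indicator equals 1, or the last triplet crosses the cut. So $m_1\ge h$, with equality exactly outside $\mathcal U$.

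Similarly, for $S\setminus Y=\{v_1,\dots,v_k\}$,
$$m_2(Y)-h(Y)=\sum_{i=2}^k h(\langle v_i,v_1\cdots v_{i-1}\mid S\setminus\{v_1,\dots,v_i\}\rangle)+\sum_{i=1}^k[S\setminus\{v_i\}\notin\mathcal U],$$
and so $m_2\ge h$, with equality exactly on $\mathcal U$.

Thus $m_1-m_2$ is positive on $\mathcal U$ and negative elsewhere. Up to an additive constant, this function is the sum of the non-negative weights $\alpha(v)-\beta(v)$ over $v\in Y$. As all inequalities are strict, rational approximation and scaling yield integer weights and an integer threshold. □

**Corollary 5.** *If E1 holds for all $\theta'\in J$, or E1\* holds for all $\theta'\in J$, then $\theta$ can be set aside from $J$ for each of the three closures.*

**Proof.** By Lemma 2 we may assume that $J\ne\varnothing$. For E1, give weight 1 to the variables in $C$ and weight 0 to the others, with $q=|C|$. Then $\theta$ is above and $J$ is below the cut. For E1\*, give weight 1 to just the variables in $D$, with $q=1$. Then $\theta$ is below and $J$ is above the cut. Now apply Theorem 4 and Lemmas 2 and 3. □

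### 4.2. Passive triplets

The first premise of rule R1 is passive for the other three, and yet it is needed for the conclusion. The next theorem shows that no such effect can be detected with Shannon's inequalities, and identifies a case in which it does not occur at all.

**Theorem 6.** *Let $\theta$ be passive for $J$.*

1. *The triplet $\theta$ can be set aside from $J$ for $\mathrm{st}$ and for $\mathrm{sg}$.*
2. *Suppose in addition that each variable in $A$ is conditioned in all triplets of $J$ or absent from all triplets of $J$. Then $\theta$ can be set aside for $\mathrm{pr}$. The same holds with $B$ in place of $A$.*

**Proof.** Let $J^\circ\supseteq J$ be the set of all triplets with no active variable in $T$. By Lemma 2,
$$\mathrm{pr}(J^\circ\cup\{\theta\})=J^\circ\cup{\downarrow}\theta.$$
In both parts we therefore need only consider consequences $\tau\in J^\circ$.

For the first part, let $g$ be the entropy function of a distribution with model $J^\circ\cup{\downarrow}\theta$. Given a submodular $h$ that vanishes on $J$, define
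$$h'(Y)=h(Y)-h((Y\cap T)\cup C)+L\,g(Y).$$
For $\rho\in J^\circ$, the four sets that occur in $h'(\rho)$ have the same intersection with $T$, so $h'(\rho)=h(\rho)$. For $\rho\sqsubseteq\theta$, each of the four sets satisfies $Y=(Y\cap T)\cup C$, so $h'(\rho)=0$. On all other triplets $g$ is positive, and hence so is $h'$ for large $L$. Thus $h'$ is submodular and vanishes on $J\cup\{\theta\}$. For $\tau\in J^\circ\cap\mathrm{st}(J\cup\{\theta\})$ we find $h(\tau)=h'(\tau)=0$, and so $\tau\in\mathrm{st}(J)$. The claim for $\mathrm{sg}$ follows from Lemmas 2 and 3.

For the second part, partition $A$ into a set $A_c$ of variables that are always conditioned and a set $A_d$ of variables that are always absent. Let $\tau\in J^\circ\setminus\mathrm{pr}(J)$, and choose $i\in A_\tau$ and $j\in B_\tau$. We distinguish three cases.

- If there is an $a\in A_c\setminus C_\tau$, we take $\mathrm{copy}(\{a,i,j\})$.
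- If there is an $a\in A_d\cap C_\tau$, we take $\mathrm{par}(\{a,i,j\})$.
- Otherwise $A_c\subseteq C_\tau$ and $A_d\subseteq D_\tau$. We take a distribution that satisfies $J$ and violates $\tau$, condition it on a value of $A_c$ for which $\tau$ is still violated, and replace the variables in $A_d$ by constants.

In each case the distribution satisfies $J$ and violates $\tau$. It also satisfies $\theta$, because $B$ is constant in the first two cases and $A$ is constant in the third. □

In particular, E3 and E4 are sound for the probabilistic closure.

### 4.3. Classifying the tests for loneliness

All conditions considered so far inspect the overlaps between the parts of two triplets, which also underlie the normal form of [10]. We now show that no further conditions of this kind remain to be found.

**Definition 4.** A *cell* of a pair $(\theta,\theta')$ is one of the twelve sets $P\cap Q$ with $P\in\{A,B,C,D\}$ and $Q\in\{T',C',D'\}$. A *test* is a conjunction of conditions, each requiring a given cell to be empty or to be non-empty. A test is *hereditary* if, whenever $(\theta,\theta')$ passes it and $\theta''\sqsubseteq\theta'$, the pair $(\theta,\theta'')$ passes it too. It is *sound* for $\mathrm{cl}$ if, over every finite variable set, $\theta$ can be set aside from $J$ for $\mathrm{cl}$ whenever all pairs $(\theta,\theta')$ with $\theta'\in J$ pass.

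Heredity means that the outcome is not spoilt by adding trivial consequences to $J$. Each of E1–E4 and E1\* is a hereditary test.

**Theorem 7.** *A hereditary test is sound for $\mathrm{sg}$ if and only if it is sound for $\mathrm{st}$, and this holds if and only if it implies one of E1, E1\* and E2. It is sound for $\mathrm{pr}$ if and only if it implies one of the following six tests:*
$$\text{E1},\quad \text{E1}^*,\quad \text{E2}\wedge(A\subseteq C'),\quad \text{E2}\wedge(A\subseteq D'),\quad \text{E2}\wedge(B\subseteq C'),\quad \text{E2}\wedge(B\subseteq D').$$

**Proof.** Sufficiency follows from Corollary 5 and Theorem 6. For necessity, consider a hereditary test that implies neither E1 nor E1\*. Some pair passes it, and it requires neither $C\cap D'$ nor $D\cap C'$ to be non-empty. Call a cell *open* if the test does not require it to be empty.

*Step 1: if $P\cap T'$ is open, then so are $P\cap C'$ and $P\cap D'$.* Take a passing pair and add two new variables to both $P$ and $A'$. The pair still passes. In the second triplet, move one of the new variables to the conditioning set and drop the other. By heredity the resulting pair passes, which proves the claim.

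Since $A$ and $B$ are non-empty, it follows that each of them has an open cell with $C'$ or with $D'$.

*Step 2: padding.* Call $(\theta,J,\tau)$ a *witness* for $\mathrm{cl}$ if $\tau\in\mathrm{cl}(J\cup\{\theta\})$, while $\tau\notin\mathrm{pr}(J)$ and $\tau\notin\mathrm{pr}(\{\theta\})$. We claim that the test is unsound for $\mathrm{cl}$ if there is a witness whose pairs $(\theta,\theta')$ have variables in open cells only.

For each cell $P\cap Q$ that is required to be non-empty, introduce a new variable. Place it in part $P$ of $\theta$ and in part $Q$ of every $\theta'\in J$, using $A'$ if $Q=T'$. All padded pairs pass the test.

Let $N$ be the set of new variables with $P=C$ or $Q=C'$. Because the cells $C\cap D'$ and $D\cap C'$ received no new variable, the variables in $N$ are never absent. The other new variables are never conditioned. Each original triplet, with $N$ added to its conditioning set, is therefore g-included in its padded version. For all three closures, an implication stays valid when a set of new variables is added to all conditioning sets. So $\tau$, with $N$ added to its conditioning set, is in the closure of the padded triplets. It follows neither from the padded $J$ nor from the padded $\theta$, as is seen by making the new variables constant. This proves the claim.

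*Step 3: a sound test implies E2.* Suppose that $A\cap T'$ is open. Let $\theta=\langle a_1a_2,b\mid\varnothing\rangle$. Given $\theta$, each of $\langle a_1,a_2\mid\varnothing\rangle$ and $\langle a_1,a_2\mid b\rangle$ yields $\langle a_1,a_2b\mid\varnothing\rangle$ by contraction, and hence yields the other. By Step 1, at least one of these two triplets places $b$ in an open cell. Take that triplet as the sole element of $J$ and the other as $\tau$. By Lemma 2, this is a witness for all three closures. The case of $B\cap T'$ is symmetric. This completes the proof for $\mathrm{sg}$ and $\mathrm{st}$.

*Step 4: the probabilistic closure.* Suppose that $A\cap T'$ and $B\cap T'$ are not open, and that the test implies none of the last four tests in the list. Then $A\cap C'$, $A\cap D'$, $B\cap C'$ and $B\cap D'$ are all open. As $T'\ne\varnothing$, at least one of $C\cap T'$ and $D\cap T'$ is open as well.

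If $C\cap T'$ is open, we use rule R1, with its first premise as $\theta$, its other premises as $J$ and its conclusion as $\tau$. The distribution $\mathrm{par}(\{a,b,d,e\})$ shows that $\tau\notin\mathrm{pr}(J)$.

If $D\cap T'$ is open, then so are $D\cap C'$ and $D\cap D'$, and we use rule R2 in the same way. Now $\mathrm{copy}(\{a,b,c,d,e\})$ shows that $\tau\notin\mathrm{pr}(J)$.

In both cases $\tau\not\sqsubseteq\theta$ and only open cells are used. By Step 2, the test is unsound for $\mathrm{pr}$. □

## 5. Dismantling a starting set

### 5.1. Repeated removal of lonely triplets

Removing one lonely triplet may leave another one lonely. We say that a list of conditions *dissolves* $J$ if $J$ can be emptied by repeatedly removing a triplet for which one of these conditions holds against all remaining triplets. Corollary 5 and Theorem 6 give the following, by induction on $|J|$.

**Corollary 8.** *If E1, E1\*, E2, E3 and E4 dissolve $J$, then $\mathrm{sg}(J)=\mathrm{st}(J)={\downarrow}J$. If E1, E1\*, E3 and E4 dissolve $J$, then also $\mathrm{pr}(J)={\downarrow}J$.*

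A single use of E2 changes the situation completely. To show this we use the theorem of Li [9, Theorem 3]: no algorithm decides, for a finite variable set $V$, a set $\Sigma$ of triplets over $V$ and a triplet $\sigma$ over $V$, whether $\sigma\in\mathrm{pr}(\Sigma)$.

**Theorem 9.** *It is undecidable whether $\tau\in\mathrm{pr}(J)$, even for sets $J$ that are dissolved by one removal under E2 followed by removals under E1 only. All such sets satisfy $\mathrm{st}(J)={\downarrow}J$.*

**Proof.** Let $\Sigma=\{\langle A_i,B_i\mid C_i\rangle:1\le i\le m\}$, with $m\ge1$, and $\sigma=\langle A_0,B_0\mid C_0\rangle$ be given over $V$. Introduce new variables $a$, $b$ and $W=\{w_1,\dots,w_m\}$. Let $J$ consist of
$$\theta=\langle a,b\mid VW\rangle,\qquad \rho_i=\langle A_i,B_i\mid C_i\,w_i\,ab\rangle\quad(1\le i\le m),$$
$$\langle V,W\mid a\rangle,\qquad\langle V,W\mid b\rangle,\qquad\langle V,W\mid\varnothing\rangle,$$
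and let $\tau=\langle A_0,B_0\mid C_0\,ab\rangle$.

We remove the triplets in the order listed. The triplet $\theta$ is passive for the others. Next, $\rho_i$ satisfies E1, because no other remaining triplet mentions all of $w_i$, $a$ and $b$. The last three triplets then satisfy E1 in turn, the final one vacuously.

Suppose that $\sigma\in\mathrm{pr}(\Sigma)$, and consider a distribution that satisfies $J$. By rule R1 it satisfies $\langle V,W\mid ab\rangle$, and hence $\langle A_i,w_i\mid C_i\,ab\rangle$ for each $i$. Contraction with $\rho_i$ and decomposition give $\langle A_i,B_i\mid C_i\,ab\rangle$. So every conditional distribution of $V$ given a value of $(a,b)$ satisfies $\Sigma$, and therefore $\sigma$. This means that $\tau$ holds.

Conversely, a distribution that satisfies $\Sigma$ and violates $\sigma$, extended with constant new variables, satisfies $J$ and violates $\tau$. Thus $\tau\in\mathrm{pr}(J)$ if and only if $\sigma\in\mathrm{pr}(\Sigma)$. The last claim is part of Corollary 8. □

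Probabilistic implication is thus undecidable already on instances from which Shannon's inequalities derive nothing beyond g-inclusion.

### 5.2. Constructing strictly positive distributions

The distributions used in Section 4 have many zero probabilities. We now give a construction that yields strictly positive distributions and works under the following condition, which is weaker than both E1 and E4:

- **E5:** $C\not\subseteq X'$ or $T\cap X'=\varnothing$.

Different triplets $\theta'$ may meet different alternatives. This condition does not allow $\theta$ to be set aside from an arbitrary set, as Example 3 will show. It does allow $\theta$ to be enforced on a distribution that is close to uniform.

We call a sequence of distributions *flat* if its terms share one finite product state space and converge to the uniform distribution on that space.

**Lemma 10.** *Let $\theta$ be a triplet, and let $\Delta=\{Y\subseteq S: C\not\subseteq Y\text{ or }Y\cap T=\varnothing\}$. For every flat sequence $(p_n)$ there is a flat sequence $(p'_n)$ such that, for all large $n$:*

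- *$p'_n$ satisfies $\theta$;*
- *$p'_n$ and $p_n$ satisfy the same triplets $\rho$ with $X_\rho\in\Delta$.*

**Proof.** If $C=\varnothing$, we replace the variables in $T$ by independent uniform ones. So assume that $C\ne\varnothing$.

We write $p$ for $p_n$, with $n$ large enough for $p$ to be positive, and write a joint value as $x=(a,b,c,d)$ according to the parts $A,B,C,D$. Let $\Omega$ be the set of values of $A$, let $N=|\Omega|$, and put
$$f(a,b,c)=p(a,b\mid c)-p(a\mid c)\,p(b\mid c).$$
The sums of $f$ over $a$ and over $b$ both vanish, and $f\to0$ as $n\to\infty$. With $\lambda=\sqrt{\max|f|}+1/n$, we have $\lambda\to0$ and $f/\lambda\to0$.

Let $G=\Omega\times\{-1,1\}$. For $z=(k,\epsilon)\in G$, define
$$\alpha_z(a\mid c)=p(a\mid c)+\epsilon\lambda\Big([a=k]-\frac1N\Big),\qquad
\beta_z(b\mid c)=p(b\mid c)+\frac{\epsilon N}{\lambda}\,f(k,b,c).$$
These functions sum to one over $a$ and over $b$, respectively, and converge to uniform distributions. In the average of their product over $z$, the terms linear in $\epsilon$ cancel, so that
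$$\frac1{|G|}\sum_z\alpha_z(a\mid c)\,\beta_z(b\mid c)=p(a\mid c)\,p(b\mid c)+\sum_k\Big([a=k]-\frac1N\Big)f(k,b,c)=p(a,b\mid c).$$

Now put
$$p^z(x)=p(x)+p(c,d)\,\big(\alpha_z(a\mid c)\,\beta_z(b\mid c)-p(a,b\mid c)\big).$$
Each $p^z$ sums to one and converges to the uniform distribution, and so is a distribution for large $n$. By construction:

1. the average of $p^z$ over $z\in G$ is $p$;
2. the marginal of $p^z$ on $C\cup D$ is that of $p$;
3. the marginal of $p^z$ on $X$ is $p(c)\,\alpha_z(a\mid c)\,\beta_z(b\mid c)$.

Give $G$ the structure of a cyclic group. Extend each variable $v\in C$ with a second component $s_v\in G$, and define
$$p'(x,s)=|G|^{-|C|}\,p^{z(s)}(x),\qquad\text{where } z(s)=\sum_{v\in C}s_v.$$
The state space does not depend on $n$, and $p'$ converges to the uniform distribution. By property 3, the parts $A$ and $B$ are independent given $(c,s)$, so $p'$ satisfies $\theta$.

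Finally, let $Y\in\Delta$. If $C\not\subseteq Y$, summing over a component $s_v$ with $v\in C\setminus Y$ averages over $z$, and property 1 applies. If $Y\cap T=\varnothing$, property 2 applies. In both cases, the marginal of $p'$ on $Y$ is that of $p$ with independent uniform components appended. Such components do not affect any independency among the variables in $Y$. □

**Theorem 11.** *Let $J=\{\theta_1,\dots,\theta_m\}$ be such that, for all $i<j$, we have $C_j\not\subseteq X_i$ or $T_j\cap X_i=\varnothing$. Then ${\downarrow}J$ is the model of a strictly positive distribution. In particular, $\mathrm{pr}(J)={\downarrow}J$.*

**Proof.** We show by induction on $m$ that, for each $\tau\notin{\downarrow}J$, there is a flat sequence whose terms satisfy $J$ and violate $\tau$. The theorem then follows by choosing a strictly positive term for each $\tau$ and pairing these independently. If there is no such $\tau$, a uniform distribution suffices.

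For $W\subseteq S$ with $|W|\ge2$, consider the flat sequence on binary variables given by
$$p^W_n(x)=2^{-|S|}\Big(1+\frac1{n+1}(-1)^{\sum_{v\in W}x_v}\Big).$$
Like $\mathrm{par}(W)$, its terms violate a triplet $\rho$ exactly if $W\subseteq X_\rho$ and $W$ meets both $A_\rho$ and $B_\rho$. For $m=0$ we take $W=X_\tau$.

For $m\ge1$, write $\theta=\theta_m$ and let $\Delta$ be as in Lemma 10. By assumption, $X_i\in\Delta$ for all $i<m$. If $X_\tau\in\Delta$, we apply Lemma 10 to the sequence that the induction hypothesis provides for $\theta_1,\dots,\theta_{m-1}$ and $\tau$, and discard finitely many terms.

Now let $X_\tau\notin\Delta$, so that $C\subseteq X_\tau$ and $T\cap X_\tau\ne\varnothing$. We choose a set $W$ as follows.

- If $X_\tau\not\subseteq X$, we take $W=X_\tau$.
- If $X_\tau\subseteq X$, there are $u\in A_\tau$ and $v\in B_\tau$ such that $\{u,v\}$ does not meet both $A$ and $B$. Otherwise $A_\tau$ would lie in one of $A,B$ and $B_\tau$ in the other, which would give $C\subseteq C_\tau\subseteq X$ and hence $\tau\sqsubseteq\theta$. We take $W=C\cup\{u,v\}$, and add one element of $T\cap X_\tau$ if neither $u$ nor $v$ is in $T$.

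In both cases $W\subseteq X_\tau$ and $W$ meets $A_\tau$ and $B_\tau$, so $p^W_n$ violates $\tau$. It satisfies $\theta$, because $W\not\subseteq X$ in the first case and $W$ misses $A$ or $B$ in the second. Finally, $W\notin\Delta$, while $\Delta$ is closed under subsets. So $W\not\subseteq X_i$ for all $i<m$, and $p_n^W$ satisfies these $\theta_i$ as well. □

The theorem allows us to quantify how far apart triplets must be to exclude all interaction. We call $|T|$ the *width* of a triplet, and define the *distance*
$$\delta(\theta,\theta')=|C\setminus X'|+|C'\setminus X|.$$
This distance is zero exactly if the pair can be brought into the strong normal form of [10]. The algorithm from that paper combines only such pairs. Pairwise distance 1 thus already excludes all semi-graphoid interaction, whatever the widths. For probability, the required distance grows with the width.

**Corollary 12.** *Let $k\ge2$. If all triplets in $J$ have width at most $k$, and any two of them are at distance at least $k$, then ${\downarrow}J$ is the model of a strictly positive distribution. For every $k\ge2$, this fails with distance $k-1$.*

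**Proof.** Order $J$ by non-decreasing $|X|$. Suppose that $i<j$, $C_j\subseteq X_i$ and $T_j\cap X_i\ne\varnothing$. Then $X_j\setminus X_i$ is a proper subset of $T_j$, and
$$\delta(\theta_i,\theta_j)=|C_i\setminus X_j|\le|X_i\setminus X_j|\le|X_j\setminus X_i|\le k-1,$$
which is a contradiction. So Theorem 11 applies.

For the second claim we use Studený's cyclic rule [15]. Take disjoint sets $B_1,B_2,B_3$ of size $k-1$ and a further variable $a$. Let $J$ consist of the triplets $\langle a,B_{i+1}\mid B_i\rangle$, with indices modulo 3. These have width $k$ and pairwise distance $k-1$. Every function $h$ satisfies
$$\sum_i h(\langle a,B_{i+1}\mid B_i\rangle)=\sum_i h(\langle a,B_i\mid B_{i+1}\rangle).$$
Hence $\langle a,B_1\mid B_2\rangle$ lies in $\mathrm{st}(J)\setminus{\downarrow}J$. □

In particular, any set of elementary triplets $\langle a,b\mid C\rangle$ at pairwise distance at least 2 is, with its transposes, the model of a strictly positive distribution. This holds however many triplets the set contains.

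### 5.3. Examples

Our first example returns to the starting set used in [10] to illustrate loneliness.

**Example 1.** In [10, Example 3], the triplet $\langle 5,6\mid\varnothing\rangle$ is set aside from three triplets over the variables $1,\dots,5$, each of which is conditioned on 5. Of E1–E4, only the probabilistically unsound E2 applies. Since variable 5 is always conditioned, however, Theorem 6 shows that the triplet can be set aside for $\mathrm{pr}$ as well. □

The second example shows a cut that is not given by a threshold.

**Example 2.** Let $\mathcal U$ consist of the subsets of $\{a,b,c,d\}$ that contain $\{a,b\}$ or $\{c,d\}$. The triplets $\langle a,c\mid\varnothing\rangle$ and $\langle b,d\mid\varnothing\rangle$ are below this cut, while $\langle a,b\mid cd\rangle$ and $\langle c,d\mid ab\rangle$ are above it. The sum of $h$ over these four triplets is unchanged when $b$ and $c$ are interchanged. Together they therefore imply the crossing triplet $\langle a,b\mid\varnothing\rangle$, by a known four-variable rule [18]. Theorem 4 shows that such an interaction exists across every non-threshold cut. □

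Our final example shows that Theorem 11 cannot be obtained by treating E5 as a sound condition for loneliness.

**Example 3.** Let $\theta=\langle a,b\mid c\rangle$, and let $J$ consist of
$$\langle x,y\mid z\rangle,\quad\langle x,z\mid y\rangle,\quad\langle y,z\mid a\rangle,\quad\langle y,z\mid b\rangle,\quad\langle c,y\mid\varnothing\rangle.$$
Condition E5 holds against all five triplets. As in the proof of Lemma 1, the conditional law $Z$ of $x$ given $(y,z)$ is a function of each of $y$, $a$ and $b$. By $\theta$ it is then a function of $c$, and by the last triplet it is constant. So $J\cup\{\theta\}$ implies $\langle x,y\mid\varnothing\rangle$. The distribution $\mathrm{copy}(\{a,b,x,y,z\})$ shows that $J$ alone does not. □

## 6. Conclusions and further research

We studied which triplets can be set aside when semi-graphoid derivation is replaced by structural or probabilistic implication. Among the hereditary conjunctive tests, the semi-graphoid and structural closures admit the same sound tests. For the probabilistic closure, passivity needs an additional requirement, and without it a single removal can hide an undecidable problem. We also characterised the cuts of the subset lattice that split probabilistic closures, and constructed strictly positive distributions for all suitably ordered triplet sets.

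Our constructions enlarge the state spaces of the variables, and so do not address implication for a fixed number of values, such as for binary variables. It would be interesting to know how many values Theorem 11 requires. We have also left open the classification of tests that involve disjunctions or the sizes of cells.
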